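# Greedy Kaczmarz Iterations Tolerate Small Momentum of Arbitrary Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—The accelerated greedy randomized Kaczmarz (AGRK) algorithm ties the memory of its momentum to the size of the greedy set, which can jump from one step to the next. We ask whether greedy projections can carry momentum of unrestricted memory, and show that they can when its total weight is small. Consider a consistent system with unit rows and full column rank, and let each working row have a residual at least $t$ times the largest one, where $0<t\le1/\sqrt2$. Then every extrapolation from earlier iterates with nonnegative weights converges, provided that no step is reused with total weight above $0.08t$. This bound depends on neither the matrix nor the memory, and its order in $t$ is optimal. It follows that every run of AGRK converges linearly, with an unaccelerated rate bound, if its parameters $\lambda_k$ lie in $[4/5,\bar\lambda]$ for some $\bar\lambda<1$. For each constant $\lambda_k\in[0,1/20]$, AGRK diverges on the $4\times4$ identity matrix from a suitable start, so the convergence theorem published with it is false.**

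***Index Terms*—consistent linear systems, greedy randomized Kaczmarz, Nesterov momentum, multi-step inertia, weak greedy algorithm.**

## I. Introduction

Let

$$Ax=b \tag{1}$$

be a consistent system with solution $x_*$, where $A\in\mathbb R^{m\times n}$ has full column rank and unit rows $a_i^T$. A Kaczmarz step projects the current iterate onto the hyperplane of one equation. The randomized Kaczmarz algorithm [1] draws that equation uniformly. The greedy randomized Kaczmarz (GRK) algorithm [2] draws it from a set $\mathcal U_k$ of rows with large residuals. It needs $O(\sigma^{-2})$ steps to halve the error, where

$$\sigma=\min_{e\neq0}\frac{\|Ae\|_\infty}{\|e\|_2}$$

is the constant used in [3].

Liu and Wright [4] accelerated the uniform rule with Nesterov's scheme. Liu, Liu and Zhang [5] obtained AGRK by sampling uniformly from $\mathcal U_k$ and replacing $m$ by $|\mathcal U_k|$ in the parameters of [4]. Their proof measures the error in the metric $(A_{\mathcal U_k}^TA_{\mathcal U_k})^{-1}$, where $A_{\mathcal U_k}$ is the row submatrix. This inverse need not exist, and their induction treats the metrics of consecutive steps as equal.

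Putting $|\mathcal U_k|$ into the parameters creates an unusual kind of momentum. It remembers about $|\mathcal U_k|$ steps. It can therefore accumulate for a long time while the greedy set is large, and then be released almost at once when the set shrinks. This leads to our question. *Is some fixed amount of momentum safe on every system, however long its memory and however that memory changes?*

The results we know do not answer it.

- Su, Han, Zeng and Xie [6] prove deterministic convergence of GRK with one-step heavy ball momentum. Their admissible momentum is of order $\lambda_{\min}(A^TA)/m$.
- The argument of Alvarez and Attouch [7] allows one-step inertia below $1/3$ for any order of projections, but it does not cover long memory.
- Combettes and Glaudin [8] allow long memory under further summability or structural conditions.
- The accelerated semi-greedy methods [9], [10] drive their momentum by a second direction, sampled from a fixed distribution.

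We answer the question affirmatively, for all extrapolations with nonnegative weights at once (Theorem 1). This gives a valid convergence theorem for AGRK (Theorem 2), to our knowledge the first. Theorem 3 shows that the range of $\lambda_k$ allowed in [5] is too large. Theorem 4 shows that greediness is essential: without it, no constant $\lambda_k\in(0,1)$ is safe. We do not determine the exact stability threshold of AGRK.

The main tool bounds the distance between two iterates by the error removed between them. Inequalities of this kind go back to Bruck [11] for gradient flows of even convex functions, and to Sakai [12] for quasi-periodic products of projections. We compare the trajectory with an iterate of smallest residual, an idea from Jones's convergence proof for the greedy algorithm [13]; see also [14], [15]. The new point is an inequality that survives arbitrary extrapolation and is strong enough to control the extrapolation itself.

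Section II describes AGRK and the general iteration. Section III proves convergence, Section IV gives the divergent examples, and Section V concludes.

## II. The AGRK algorithm and its inertial form

We write $\|\cdot\|$ for the Euclidean norm, and set $e_k=x_k-x_*$, $R(e)=\|Ae\|_\infty$ and $P_k=I-a_{i_k}a_{i_k}^T$. The letter $K$ denotes absolute constants, not always the same.

**Algorithm 1** (AGRK [5]). Start from $x_0$, $v_0=x_0$ and $\gamma_{-1}\ge0$. In [5], $\gamma_{-1}=0$. For $k=0,1,\dots$:

1. Put $\epsilon_k=\frac12\big(R(e_k)^2+\|Ae_k\|^2/m\big)$, $\mathcal U_k=\{i:\langle a_i,e_k\rangle^2\ge\epsilon_k\}$ and $s_k=|\mathcal U_k|$.
2. Choose $\lambda_k$, and let $\gamma_k$ be the larger root of
$$\gamma_k^2-\gamma_k/s_k=(1-\lambda_k\gamma_k/s_k)\gamma_{k-1}^2. \tag{2}$$
3. Put $\alpha_k=\dfrac{s_k-\lambda_k\gamma_k}{\gamma_k(s_k^2-\lambda_k)}$, $\beta_k=1-\dfrac{\lambda_k\gamma_k}{s_k}$ and $y_k=\alpha_kv_k+(1-\alpha_k)x_k$.
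4. Draw $i_k$ uniformly from $\mathcal U_k$, and put $u_k=(a_{i_k}^Ty_k-b_{i_k})a_{i_k}$.
5. Set $x_{k+1}=y_k-u_k$ and $v_{k+1}=\beta_kv_k+(1-\beta_k)y_k-\gamma_ku_k$.

In [5], $\lambda_k$ may be any nonnegative number below the smallest nonzero eigenvalue of $A_{\mathcal U_k}^TA_{\mathcal U_k}$. We take $\lambda_k\in[0,1)$ throughout.

We shall regard AGRK as an instance of the iteration

$$e_{k+1}=P_k(e_k+g_k)+f_k,\qquad g_k=\sum_{0\le j<k}\pi_{kj}(e_k-e_j),\qquad \pi_{kj}\ge0, \tag{3}$$

where the $f_k$ are perturbations. We call (3) *$t$-greedy* if $|\langle a_{i_k},e_k\rangle|\ge tR(e_k)$ for all $k$. The rows of AGRK satisfy this with $t=1/\sqrt2$. The *load* of (3) is

$$\sup_{l\ge0}\ \sum_{j\le l<k}\pi_{kj}.$$

The sum is the total weight with which the step $e_{l+1}-e_l$ is ever reused. For example, one-step inertia with coefficient $\rho$ has load $\rho$. So does extrapolation by the factor $\rho$ after each of a succession of sweeps, whatever their lengths.

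Finally, put

$$c_k=\langle a_{i_k},e_k+g_k\rangle,\qquad G_k=\sum_{j<k}\pi_{kj}\|e_k-e_j\|^2 .$$

## III. Convergence analysis

All statements in this section concern individual trajectories. Rows, weights and parameters may therefore be chosen adaptively.

**Theorem 1.** *Let (3) be $t$-greedy with $0<t\le1/\sqrt2$ and load at most $0.08t$, and let $F=\sum_k\|f_k\|<\infty$. Then $e_k\to0$ and*

$$\sup_k\|e_k\|^2+\sum_k(c_k^2+G_k)\le K(\|e_0\|+F)^2. \tag{4}$$

*If $F=0$, then also*

$$\sum_kR(e_k)^2\le\frac{13}{t^2}\|e_0\|^2,\qquad \|e_0\|-3.1\sqrt k\,R(e_0)\le\|e_k\|\le\|e_0\|. \tag{5}$$

The proof does not use finite dimension. It gives norm convergence in any real Hilbert space, for any family of unit vectors with dense span, with $R(e)=\sup_i|\langle a_i,e\rangle|$.

**Theorem 2.** *Let $\lambda_k\in[4/5,\bar\lambda]$ for all $k$, where $\bar\lambda<1$, and let $0\le\gamma_{-1}\le\sqrt5/2$. Then every run of AGRK satisfies*

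$$\|x_k-x_*\|^2+\|v_k-x_*\|^2\le C\|x_0-x_*\|^2\prod_{j<k}\Big(1-c\min\Big\{\sigma^2,\frac1{|\mathcal U_j|}\Big\}\Big),$$

*where $c>0$ is absolute and $C$ depends only on $\bar\lambda$.*

In this range $\lambda_k$ need not be related to any eigenvalue. This removes the estimation problem raised at the end of [5].

We first prove two lemmas under the hypotheses of Theorem 1. Put $\rho=0.08t$, so that $\rho<0.0566$ and $1/(1-\rho)<1.06$. The load condition at $l=k-1$ gives $\sum_j\pi_{kj}\le\rho$. Hence

$$\|g_k\|^2\le\rho G_k,\qquad R(e_k)\le(|c_k|+\|g_k\|)/t. \tag{6}$$

**Lemma 1.** *For $p<p'$ there are $\psi_p,\dots,\psi_{p'-1}\in[1,1/(1-\rho)]$ such that, for all real numbers $N_p,\dots,N_{p'}$,*

$$N_{p'}-N_p=\sum_{p\le k<p'}\psi_kE_k,\qquad E_k=N_{k+1}-N_k-\sum_{p\le j<k}\pi_{kj}(N_k-N_j).$$

*Proof:* Define, by downward recursion,

$$\psi_l=1+\sum_{l<k<p'}\psi_k\sum_{p\le j\le l}\pi_{kj}.$$

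The load condition gives the stated range by induction. In $\sum\psi_kE_k$, each increment $N_{l+1}-N_l$ then has coefficient one. ∎

We mostly apply Lemma 1 to $N_k=\|e_k-z\|^2$ for a fixed vector $z$. Let $h_k=\sum_{j<p}\pi_{kj}(e_k-e_j)$ be the part of $g_k$ that reaches back before $p$. We have

$$\|P_k(e_k+g_k)-z\|^2=\|e_k+g_k-z\|^2-c_k^2+2c_k\langle a_{i_k},z\rangle$$

and $2\langle e_k-e_j,e_k-z\rangle=N_k-N_j+\|e_k-e_j\|^2$. Therefore

$$\begin{aligned}E_k={}&-c_k^2+2c_k\langle a_{i_k},z\rangle+\|g_k\|^2+\sum_{p\le j<k}\pi_{kj}\|e_k-e_j\|^2\\&+2\langle h_k,e_k-z\rangle+2\langle f_k,e_{k+1}-z\rangle-\|f_k\|^2.\end{aligned} \tag{7}$$

For an interval $J$ of steps, let $V_J$, $\Gamma_J$ and $F_J$ be the sums over $k\in J$ of $c_k^2$, $G_k$ and $\|f_k\|$.

**Lemma 2.** *For $J=[j,j')$,*

$$\|e_j-e_{j'}\|^2\le7.2\,V_J/t+4.7\,\Gamma_J+260\,F_J^2.$$

*Proof:* Choose $l\in J$ minimizing $R(e_l)$, and take $z=e_l$. By (6),

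$$|\langle a_{i_k},z\rangle|\le R(e_k)\le(|c_k|+\|g_k\|)/t\qquad(k\in J).$$

Let $I$ be either $[j,l)$ or $[l,j')$. Let $H$ be the maximum of $\|e_k-z\|$ over $I$ and its right endpoint. Apply Lemma 1 between $l$ and an index attaining this maximum, and call the resulting interval $[p,p')\subset I$. One of $N_p,N_{p'}$ is zero and the other is $H^2$. Thus $H^2\le1.06\sum|E_k|$.

The terms of the $h_k$ all have $j<p\le k$, so their total weight is at most $\rho$. The Cauchy–Schwarz inequality gives

$$\sum_{p\le k<p'}\|h_k\|\le\sqrt{\rho\Gamma_I},\qquad \sum_{k\in I}|c_k|\,\|g_k\|\le\sqrt{\rho V_I\Gamma_I}.$$

Dropping the subscript $I$, we obtain from (7)

$$H^2\le1.06\Big[\Big(1+\frac2t\Big)V+\frac2t\sqrt{\rho V\Gamma}+(1+\rho)\Gamma+2H\big(\sqrt{\rho\Gamma}+F\big)+F^2\Big].$$

Here $1+2/t\le2.708/t$ and $(2/t)\sqrt{\rho V\Gamma}\le0.283(V/t+\Gamma)$. So the first three terms in the bracket total at most $3V/t+1.34\Gamma$. Moreover,

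$$2.12H\sqrt{\rho\Gamma}\le0.1H^2+0.636\Gamma,\qquad 2.12HF\le0.01H^2+113F^2.$$

It follows that $H^2\le3.6V/t+2.35\Gamma+130F^2$. Add the bounds for the two choices of $I$, and use $\|e_j-e_{j'}\|^2\le2\|e_j-z\|^2+2\|e_{j'}-z\|^2$. ∎

*Proof of Theorem 1:* Fix $N$, and let $V$ and $\Gamma$ be the sums over $[0,N)$. Multiply Lemma 2 for $J=[j,k)$ by $\pi_{kj}$, and sum over $j<k<N$. The left side becomes $\Gamma$. Each step lies in intervals of total weight at most $\rho$, and $F_J^2\le FF_J$. Hence

$$\Gamma\le\rho\,(7.2V/t+4.7\Gamma+260F^2)\le0.576V+0.266\Gamma+14.8F^2,$$

and so

$$\Gamma\le0.785V+21F^2. \tag{8}$$

Now apply Lemma 1 and (7) with $p=0$, $p'=N$ and $z=0$. Then $h_k=0$, and

$$E_k\le-c_k^2+(1+\rho)G_k+2\|f_k\|\,\|e_{k+1}\|.$$

Since $(1+\rho)/(1-\rho)\le1.12$, inequality (8) yields

$$\|e_N\|^2+0.12V\le\|e_0\|^2+24F^2+2.12F\max_{k\le N}\|e_k\|. \tag{9}$$

As $N$ is arbitrary, (9) first gives $\sup_k\|e_k\|\le K(\|e_0\|+F)$. Then (8) and (9) give (4).

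By (4) and Lemma 2, $\{e_k\}$ is a Cauchy sequence. By (4) and (6), $R(e_k)\to0$. The limit is thus orthogonal to every row, and so it is zero.

Let $F=0$. Then (9) gives $\|e_N\|\le\|e_0\|$ and $V\le8.34\|e_0\|^2$. By (6) and (8),

$$t^2\sum_{k<N}R(e_k)^2\le\big(1+\sqrt{0.785\rho}\big)^2V\le13\|e_0\|^2.$$

Finally, apply Lemma 1 to $N_k=\langle e_k,e_0\rangle$, for which $E_k=-c_k\langle a_{i_k},e_0\rangle$. This gives

$$\langle e_0-e_N,e_0\rangle\le1.06R(e_0)\sqrt{NV}\le3.1\sqrt N\,R(e_0)\|e_0\|,$$

which implies the lower bound in (5). ∎

Without momentum, Lemma 2 holds with a better constant. The following proof shortens an interval from both ends, as Sakai's proof [12] does.

**Proposition 1.** *If $e_{k+1}=P_ke_k$ is $t$-greedy with $0<t\le1$, then for all $j\le k$,*

$$\|e_j-e_k\|^2\le\sqrt{1+4/t^2}\,\big(\|e_j\|^2-\|e_k\|^2\big).$$

*For GRK the constant is $3$.*

*Proof:* We have $\|e_j\|^2-\|e_k\|^2=\sum_{j\le l<k}c_l^2$, so the cases $k-j\le1$ are clear. For $j<k$,

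$$\begin{aligned}\|e_j-e_{k+1}\|^2-\|e_{j+1}-e_k\|^2&=c_j^2-c_k^2+2c_k\langle a_{i_k},e_j\rangle-2c_j\langle a_{i_j},e_k\rangle\\&\le c_j^2-c_k^2+4|c_jc_k|/t\\&\le\sqrt{1+4/t^2}\,(c_j^2+c_k^2).\end{aligned}$$

Induction on the length of the interval finishes the proof. ∎

We turn to AGRK. Within a single step we drop the index $k$ and write $\gamma'=\gamma_{k-1}$. Put

$$d_k=v_k-x_k,\qquad q_k=(s_k-1)\alpha_k\gamma_k.$$

**Lemma 3.** *We have $s\gamma\ge1$, $\alpha\gamma\le1/s$ and $q\in[0,1)$, and $\gamma$ lies between $\gamma'$ and $\lambda^{-1/2}$. Moreover,*

$$\gamma-\gamma'=\frac{\gamma(1-\lambda\gamma'^2)}{s(\gamma+\gamma')},\qquad \alpha=\frac{\gamma}{\gamma+s\gamma'^2},\qquad s(1-q)=1+\frac{\lambda(s-1)(s\gamma-1)}{s^2-\lambda}, \tag{10}$$

$$e_{k+1}=P_k(e_k+\alpha_kd_k),\qquad d_{k+1}=q_kd_k+(\gamma_k-1)(e_{k+1}-e_k). \tag{11}$$

*Proof:* The left side of (2) minus its right side is nonpositive at $\gamma=1/s$. For $\lambda>0$ it is positive at $\gamma=s/\lambda$. Hence $s\gamma\ge1$ and $0<\beta\le1$, and $\alpha\gamma=(s-\lambda\gamma)/(s^2-\lambda)$ lies in $(0,1/s]$.

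Equation (2) gives the first identity in (10). It also gives $1-\lambda\gamma^2=\beta(1-\lambda\gamma'^2)$, which locates $\gamma$. The second identity follows by substituting $\gamma'^2=\gamma(s\gamma-1)/(s-\lambda\gamma)$, and the third follows from the definition of $q$.

The second identity and (2) imply $\beta(1-\alpha)=\alpha(s\gamma-1)$. Insert this and $u_k=\alpha d_k-(e_{k+1}-e_k)$ into $d_{k+1}=\beta(1-\alpha)d_k-(\gamma-1)u_k$ to obtain (11). ∎

*Proof of Theorem 2:* Put $\bar\gamma=\sqrt5/2$. By Lemma 3, $\gamma_k\le\bar\gamma$ for all $k$, and once $\gamma_k$ reaches $1$ it stays at least $1$. Let $k_0\ge0$ be the first index with $\gamma_{k_0-1}\ge1$. Define

$$\kappa_k=(\gamma_k-1)-q_k(\gamma_{k-1}-1)=(\gamma-\gamma')+(1-q)(\gamma'-1).$$

*Step 1: the first $k_0$ steps.* For $k<k_0$, (10) gives $(1-\bar\lambda)/(2s)\le\gamma-\gamma'\le1/s$. Hence $k_0$ is finite and

$$\sum_{k<k_0}1/s_k\le3/(1-\bar\lambda). \tag{12}$$

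Put $W_k=d_k+(1-\gamma_{k-1})e_k$. By (11),

$$W_{k+1}=qW_k-\kappa e_k,\qquad e_{k+1}=P_k\big((1-\alpha+\alpha\gamma')e_k+\alpha W_k\big).$$

Since $|\kappa|\le1-q+1/s$ and $\alpha\gamma'\le1/s$, the quantity $\max\{\|e_k\|,\|W_k\|\}$ grows by a factor of at most $1+1/s_k$ per step. By (12), $S_k=\|e_k\|^2+\|d_k\|^2$ satisfies $S_k\le C\|e_0\|^2$ for $k\le k_0$.

*Step 2: nonnegative weights.* We claim that $\kappa_k\ge0$ for $k\ge k_0$. This is clear if $s=1$, when $q=0$, and if $\gamma\ge\gamma'$. Otherwise (10) gives

$$\gamma'-\gamma\le\frac{\gamma(\gamma'^2-1)}{s(\gamma+\gamma')}\le\frac{\bar\gamma(\gamma'-1)}s,\qquad s(1-q)\ge1+\frac\lambda4\ge1.2>\bar\gamma,$$

and the claim follows.

Fix $p\ge k_0$, and put $Q(l,k)=\prod_{l<i<k}q_i$. For $k>p$ define

$$\pi_{kp}=\alpha_k(\gamma_p-1)Q(p,k),\qquad \pi_{kj}=\alpha_k\kappa_jQ(j,k)\quad(p<j<k).$$

These weights are nonnegative, and

$$\sum_{p\le j\le l}\pi_{kj}=\alpha_k(\gamma_l-1)Q(l,k).$$

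Solving the recursion (11) for $d_k$ therefore gives

$$\alpha_kd_k=g_k+\alpha_kQ(p-1,k)d_p. \tag{13}$$

So from time $p$ onward, AGRK is of the form (3) with $f_k=\alpha_kQ(p-1,k)P_kd_p$.

*Step 3: the load.* Let $B=\bar\gamma^2/(1+\bar\gamma)<1$. Since $1/B\le1/\gamma'^2+1/\gamma$, (10) gives

$$\alpha+\frac{qB}{\gamma^2}=\frac{\gamma+(s-1)B}{\gamma+s\gamma'^2}\le\frac B{\gamma'^2}.$$

Multiplying by $Q(l,k)$ and telescoping, we get

$$\sum_{k>l}\alpha_kQ(l,k)\le B/\gamma_l^2\qquad(l\ge p-1).$$

Thus $F\le\|d_p\|$. As $(\gamma-1)/\gamma^2$ increases on $[1,2]$, the load is at most

$$\frac{B(\bar\gamma-1)}{\bar\gamma^2}=\frac{\bar\gamma-1}{\bar\gamma+1}=9-4\sqrt5<\frac{0.08}{\sqrt2}.$$

Theorem 1 therefore applies with $t=1/\sqrt2$, regardless of the sizes $s_k$.

*Step 4: the rate.* By (4), (6) and (13),

$$\sup_{k\ge p}S_k\le KS_p,\qquad \sigma^2\sum_{k\ge p}\|e_k\|^2\le\sum_{k\ge p}R(e_k)^2\le KS_p.$$

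We have $\sum_j\pi_{kj}\le\alpha_k$, so $\|g_k\|^2\le\alpha_kG_k$. By (10), $\alpha_k\ge1/(3s_k)$ and $1/s_k\le1-q_k$. Hence (13) gives

$$\sum_{k\ge p}\frac{\|d_k\|^2}{s_k}\le6\sum_{k\ge p}G_k+2\|d_p\|^2\sum_{k\ge p}(1-q_k)Q(p-1,k)\le KS_p.$$

Put $\tau_k=\min\{\sigma^2,1/s_k\}\le1$. We have shown that one absolute constant $K_1$ satisfies

$$\sup_{k\ge p}S_k\le K_1S_p,\qquad \sum_{k\ge p}\tau_kS_k\le K_1S_p\qquad\text{for all }p\ge k_0.$$

As in Datko's stability argument [16], for $p'>p$ we obtain

$$S_{p'}\sum_{p\le k<p'}\tau_k\le K_1\sum_{p\le k<p'}\tau_kS_k\le K_1^2S_p.$$

Cut the steps after $k_0$ into consecutive intervals on which $\sum\tau_k\in[2K_1^2,2K_1^2+1)$. Each interval halves $S$, and within an interval $S$ grows by a factor of at most $K_1$. Together with Step 1 and (12), this proves the theorem. ∎

Neither term in the minimum of Theorem 2 can be omitted.

- If $\gamma_{-1}\ge1$, then $k_0=0$ and $F=0$. When $R(e_0)=\sigma\|e_0\|$, (5) shows that halving the error takes at least $1/(40\sigma^2)$ steps.
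- If (1) consists of $m$ copies of one scalar equation, then $s_k=m$ and $x_k=x_*$ for $k\ge1$. But $v_k-x_*$ is only multiplied by $q_k\ge1-3/m$ at each step.

## IV. Divergent examples

Both examples are deterministic and are analyzed exactly.

### A. AGRK on the identity matrix

Nesterov momentum is known to be capable of diverging when the objective changes from step to step [17]. Here the greedy rule itself produces the bad order.

**Theorem 3.** *Let $A=I_4$, $\gamma_{-1}=0$ and $\lambda_k=\lambda\in[0,1/20]$. There is an $x_0$ for which every $\mathcal U_k$ is a singleton and $\|x_k-x_*\|$ grows geometrically.*

These parameters are admissible in [5]. They include the choice $\lambda_k=(1-\sqrt{|\mathcal U_k|/n})^{2p}$ of [5, Eq. (18)] for every $p\ge3$.

*Proof:* For $A=I_4$, the greedy set is a singleton whenever the second largest entry of $e_k$ in modulus is less than $\sqrt{5/7}>0.845$ times the largest. While this holds, $\gamma_0=1$, and Lemma 3 gives, for $k\ge1$,

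$$y_k=x_k+\rho_k(x_k-x_{k-1}),\qquad \rho_k=\frac{\gamma_k(\gamma_{k-1}-1)}{\gamma_k+\gamma_{k-1}^2}.$$

In particular, $\rho_1=0$.

The sequence $\gamma_k$ increases to $\lambda^{-1/2}$, which is infinite if $\lambda=0$. Put $\nu_k=\gamma_k/\gamma_{k-1}$. By (2), $\nu_k^2=\gamma_k(1-\lambda\gamma_k)/(\gamma_k-1)$, so $\nu_k$ decreases to $1$. By (10), $\gamma_k-\gamma_{k-1}\le2/3$ for $k\ge1$. Evaluating the quadratic (2) shows that $1.5<\gamma_1<1.62$ and $2<\gamma_2<2.2$. Hence $\nu_3\le4/3$.

Using $(\gamma_k-1)(\gamma_k+\gamma_{k-1}^2)=(1-\lambda)\gamma_k\gamma_{k-1}^2$, we find

$$\phi_k:=\frac{\rho_k}{1+\rho_k}=\Big(1-\frac1{\gamma_{k-1}}\Big)\frac{\nu_k}{1+\nu_k},$$

$$\chi_k:=\frac{\phi_{k+1}}{1+\rho_k}=\frac{1-\lambda}{(1+\nu_k)(1+1/\nu_{k+1})}\le\frac14.$$

Consequently,

$$\frac{\rho_k}{\phi_{k+1}}=\frac{\phi_k}{\chi_k}\le\frac2{1-\lambda}\Big(1-\frac1{\gamma_{k-1}}\Big)\Big(1+\frac2{3\gamma_{k-1}}\Big).$$

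This is at most $1.14$ for $k=2$, and at most $1.5$ for $k=3$.

Take $e_0=(2,z_1,z_2,z_3)^T$ with

$$z_1=1,\qquad z_2=0.7\rho_2/\phi_3,\qquad z_3=0.55z_2\rho_3/\phi_4.$$

Then $z_2\le0.8$ and $z_3\le0.825z_2$. So steps $0$, $1$ and $2$ select the first three coordinates in order. The first coordinate stays zero, because $\rho_1=0$.

A coordinate that is selected at step $k\ge1$ with value $z_k$ next takes the values

$$0,\qquad-\rho_{k+1}z_k,\qquad z_{k+3}:=-\rho_{k+1}(1+\rho_{k+2})z_k,$$

unless it is selected again earlier. As long as the last three coordinates are selected cyclically, the nonzero entries of $e_k$ for $k\ge3$ are therefore $z_k$ and $-\rho_{k-1}z_{k-2}$. The ratio of their moduli is

$$\theta_k=\frac{\rho_{k-1}|z_{k-2}|}{|z_k|}=\frac{|z_{k+1}|}{(1+\rho_k)|z_k|}.$$

It remains to show that $\theta_k<0.845$ for all $k\ge3$.

We have $\theta_k\theta_{k+1}\theta_{k+2}=\chi_k$. Our choice of $e_0$ gives $\theta_4=0.7$ and $\theta_5=0.55$, and hence $\theta_3\le0.65$. Furthermore,

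$$\frac{\theta_{k+3}}{\theta_k}=\frac{\chi_{k+1}}{\chi_k}\le\frac{1+\nu_k}{1+\nu_{k+1}}\le\frac{1+\nu_k}{1+\nu_{k+3}}.$$

Telescoping gives $\theta_k\le0.7(1+\nu_3)/2<0.82$. The cyclic order thus persists forever.

Finally, $\rho_k\to(1-\sqrt\lambda)/(1+\sqrt\lambda)>0.634$. Hence $|z_{k+3}/z_k|$ tends to a limit greater than $1.03$. ∎

### B. The role of greediness

**Theorem 4.** *Let $0<t<1/10$, $\lambda_k=\lambda\in(0,1-10t]$ and $\gamma_{-1}=\lambda^{-1/2}$. There are a system with $n=2$, a start $x_0$ and row sets $\mathcal U_k$ of constant size such that steps 2–5 of Algorithm 1 are $t$-greedy and produce unbounded iterates.*

*Proof:* Put $\mu=\sqrt\lambda$ and $\rho=(1-\mu)/(1+\mu)$. For sets of size $s$, put $\delta=(1+\mu)/(s+\mu)$. Here $\gamma_k=1/\mu$ for all $k$. Writing $d_k=(1/\mu-1)(e_k-w_k)$, we turn (11) into

$$e_{k+1}=P_k\big(e_k+\rho\delta(e_k-w_k)\big),\qquad w_{k+1}=\delta e_k+(1-\delta)w_k,\qquad w_0=e_0. \tag{14}$$

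Let $N$ be the largest integer with $\sin(\pi/N)\ge(1-\lambda)/10$. Put $\varphi=\pi/N$ and $\xi=\sin\varphi$. Then $N\ge31$, $\cos\varphi\ge0.994$ and

$$t\le\xi\le1.033(1-\lambda)/10.$$

Since $\rho\ge(1-\lambda)/4$, we get $\rho\ge2.42\xi$. Let $s$ be the least integer with $\delta\le\xi/2$. Then $s\ge20$, and so $\delta\ge0.475\xi$.

Identify $\mathbb R^2$ with $\mathbb C$, and let $\omega=\exp(\mathrm i\varphi)$. Take as rows the unit normals of the $N$ lines $\mathbb R\omega^j$, each repeated $s$ times. Let $\mathcal U_k$ consist of the copies of the normal to $\mathbb R\omega^{k+1}$, and start from $e_0=1$.

Then $e_k=T_k\omega^k$ with $T_k$ real. The selected residual has modulus $\xi\|e_k\|\ge tR(e_k)$, so the iteration is $t$-greedy. With $w_k=Z_k\omega^k$, (14) becomes

$$T_{k+1}=(1+\rho\delta)T_k\cos\varphi-\rho\delta\operatorname{Re}(Z_k/\omega),\qquad Z_{k+1}=\big(\delta T_k+(1-\delta)Z_k\big)/\omega.$$

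For real $z\ge1$, put $\zeta=-\rho\delta/(z\omega-1+\delta)$, so that $|\zeta|\le\rho\delta/\xi\le1/2$. Direct substitution shows that $L_k=T_k+\operatorname{Re}(\zeta Z_k)$ satisfies $L_{k+1}=zL_k$ whenever

$$\Delta(z):=z-(1+\rho\delta)\cos\varphi-\delta\operatorname{Re}(\zeta/\omega)=0.$$

The function $\Delta$ is continuous and tends to infinity, while

$$\Delta(1)\le1-\cos\varphi-\rho\delta(\cos\varphi-\delta/\xi)\le0.502\xi^2-0.56\xi^2<0.$$

So $\Delta$ has a root $z>1$. As $L_0\ge1/2$, the sequence $L_k$ is unbounded. Each $w_k$ is a convex combination of $e_0,\dots,e_k$, so $\{e_k\}$ is unbounded too. ∎

Iteration (14) is of the form (3) with $F=0$ and load $\rho\le1-\lambda$. Taking $\lambda=1-10t$ shows that the bound $0.08t$ in Theorem 1 cannot be replaced by $10t$ when $t<1/10$. Letting $t\to0$ shows that no positive load is safe for arbitrary row orders.

## V. Conclusion

Greedy row selection tolerates momentum of any memory, provided its load is at most a small multiple of the greediness $t$, and this order in $t$ is optimal. For AGRK this gives linear convergence on every run when $\lambda_k\in[4/5,\bar\lambda]$, with a rate bound that is not accelerated. For constant $\lambda_k\le1/20$ the algorithm can diverge on the identity matrix. We have not optimized the constants, and it remains open for which constant $\lambda\in(1/20,4/5)$ AGRK converges on every system.
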